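# Minimal-Order Nonlinear Controllers for Parallel DC-DC Converters with ZIP Load and Constrained Output Voltage

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how many states a controller needs to achieve exact voltage regulation and current sharing in $n$ parallel DC-DC converters with a ZIP load, while keeping the voltage in a prescribed band. The setting is that of Bahrami's controller, which has $3n+7$ states: an average model, unconstrained inputs, exact measurements, and constant parameters with no known bounds. Controllers are continuous and time-invariant, and their states must remain in compact sets. We prove that the minimal order is $n+1$ for locally Lipschitz controllers built from algebraic operations, exponentials and logarithms. It is $n$ for real-analytic controllers and one for continuous controllers. In between, the supremum of the Hölder exponents attainable with $m\le n$ states is exactly $m/n$. The upper bounds come from explicit controllers that converge from every initial state with voltage inside the band.

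## I. Introduction

Parallel DC-DC converters must hold a common bus voltage at its setpoint and divide the load current in prescribed proportions. Droop methods [2] accept a steady-state voltage error, whereas dynamic controllers such as those of [3], [4] remove it. The task is harder when the load has a constant-power part and when the voltage must respect limits during transients [5].

Bahrami [1] treats both difficulties with all circuit parameters unknown, including the input voltages. The resulting barrier-function-based adaptive backstepping controller has $3n+7$ states. It also divides by estimates that can reach zero, so its convergence theorem does not hold for all initial states (Remark 1). We ask how far the order can be reduced while obtaining the global result in full.

Earlier work on controller order belongs to regulator theory. The internal model principle [6] requires a robust linear regulator to contain one integrator per regulated output. Natarajan and Weiss [7] obtain minimal-order $C^2$ controllers for local nonlinear regulation. They also show by an example [7, Remark 4.6] that their bound can fail without smoothness.

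Plants with no parameter bounds are the subject of high-gain adaptive control [8], in which it is classical to combine an adaptive gain with an internal model [9]. For an unknown control direction, Nussbaum [10] showed that a one-state analytic controller can succeed where one-state rational controllers fail. Mårtensson [11] used a monotone state to search a dense set of feedback gains. Exact tracking under output constraints is achieved in [12] with a time-varying funnel that shrinks to zero. For linear plants, it is achieved in [13] with an internal model and a gain that must be chosen large enough.

The contributions of this paper, all in the setting of Section II, are as follows.

- We give a rational controller of order $n+1$ that meets the objectives of [1] globally. No locally Lipschitz controller built from algebraic operations, $\exp$ and $\ln$ does so with fewer states, even locally.
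- We show that one sine function saves a state. The resulting order $n$ is minimal among all locally Lipschitz controllers.
- We prove that an $\alpha$-Hölder controller needs $m\ge\alpha n$ states. We construct one whenever $m>\alpha n$, and also when $m=\alpha n$ and $1/\alpha$ is an integer. In particular, one state suffices for any number of converters.

To our knowledge, neither the gap between $n+1$ and $n$ nor this relation between order and regularity has been established before. The voltage transformation is taken from [1], and the idea of a monotone search from [10], [11]. Hölder maps from an $m$-cube onto an $n$-cube are known for exponents below $m/n$ [14] and, recently, at $m/n$ [15], [16]. Surjectivity alone does not give a controller, because the state must also find an exact preimage of an unknown point from lagging measurements. Lemmas 1 and 2 provide this search.

Section II states the problem, and Section III proves the lower bounds. Section IV develops the controllers. Section V applies the results to the test system of [1], and Section VI concludes.

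*Notation:* $|\cdot|$ is the maximum norm, $\|\cdot\|$ is the Euclidean norm, and $a_+=\max\{a,0\}$. Constants denoted by $c$ or implicit in $O(\cdot)$ may depend on the plant and the controller, but not on time or on the gain $k$.

## II. Problem Formulation

### A. DC microgrid dynamics

The average model of $n\ge2$ converters on one bus is [1]

$$C\dot V=I_t-I_L(V),\qquad L_i\dot I_i=-V-R_iI_i+E_iu_i,\quad i=1,\dots,n,\tag{1}$$

where $I_t=\sum_iI_i$ and $I_L(V)=G_lV+I_l+P_l/V$ is the ZIP load current. The voltage $V$ and the currents $I=(I_1,\dots,I_n)$ are measured. As in [1], the inputs $u_i$ may take any real value.

**Assumption 1.** The parameters $C,L_i,E_i>0$ and $R_i,G_l,I_l,P_l\ge0$ are constant and otherwise unknown. Each choice of them is called a *plant*.

### B. Control objective

We are given a band $\mathcal B=(v_{min},v_{max})$ with $v_{min}>0$, a setpoint $V^*\in\mathcal B$, and shares $r_i>0$ with $\sum_ir_i=1$. Put $I_i^*=r_iI_L(V^*)$. A *controller of order $m$* is a system

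$$\dot z=F(z,V,I),\qquad u=H(z,V,I),\tag{2}$$

where $F,H$ are continuous on $\mathcal D=\mathcal O\times\mathcal B\times\mathbb R^n$ and $\mathcal O\subset\mathbb R^m$ is open.

A solution of (1), (2) is *successful* if it exists for all $t\ge0$, remains in a compact subset of $\mathcal D$, and satisfies $V\to V^*$ and $I\to I^*$. Such a solution has bounded signals and respects the voltage constraint. The controller is *universal* if, for every plant, every maximal solution starting in $\mathcal D$ is successful.

For $0<\alpha\le1$, the controller is *$\alpha$-Hölder* if $F,H$ are locally $\alpha$-Hölder. It is *tame* if $F,H$ are locally Lipschitz and $H$ is definable in an o-minimal expansion of the real field [17]. By Wilkie's theorem [18], definability holds whenever $H$ and its domain are described by finitely many arithmetic operations, inequalities, roots, exponentials and logarithms. The controller of [1], with its logarithmic barrier, is tame on the set where its estimates $\hat\mu_i$ are nonzero.

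**Remark 1.** The controller of [1] is not universal. In the notation of [1, (31), (37)],

$$u_1=U_1/\hat\mu_1,\qquad \dot{\hat\mu}_1=\gamma_{6_1}u_1(Z_2+Z_{21}),$$

where $U_1$ does not depend on $\hat\mu_1$. After multiplication by $\hat\mu_1$, the closed-loop vector field extends smoothly across $\hat\mu_1=0$. Choose a point of this hyperplane with the other $\hat\mu_i$ positive and $Z_2+Z_{21}<0$. Take the estimate $\hat L_{t_1}^{-1}$ so large that $U_1>0$. The rescaled field crosses the hyperplane transversally there, toward $\hat\mu_1<0$. Hence an open set of initial states with $\hat\mu_1>0$ reaches it in finite time, with $u_1\to\infty$.

## III. Lower Bounds on the Controller Order

The following bounds need much less than universality.

**Theorem 1.** Suppose that, for every plant, the initial states of successful solutions of (1), (2) do not form a Lebesgue null set.

(i) If $H$ is locally $\alpha$-Hölder in $z$, then $m\ge\alpha n$.

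(ii) If the controller is tame, then $m\ge n+1$.

***Proof:*** A successful solution stays in a compact set, so it is Lipschitz in time and $\dot I$ is uniformly continuous. Barbalat's lemma [19] gives $\dot I\to0$. Therefore

$$u_i\to u_i^*=(V^*+R_iI_i^*)/E_i.\tag{3}$$

Put $h(z)=H(z,V^*,I^*)$. Then $z(t)$ has a limit point in $\mathcal O$, and all its limit points belong to $h^{-1}(u^*)$. When only $E_1,\dots,E_n$ vary, the map $h$ is unchanged and $u^*$ ranges over an open subset of $\mathbb R^n$.

(i) The set $h(\mathcal O)$ contains this open set. A locally $\alpha$-Hölder image of a subset of $\mathbb R^m$ has Hausdorff dimension at most $m/\alpha$. Thus $n\le m/\alpha$.

(ii) Suppose $m\le n$. Fix $L_i$, $R_i$ and a pure P-load with $P_l>0$. The values at which the definable map $h$ has an infinite fiber form a set of dimension at most $m-1<n$ [17, Ch. 4, (1.6)]. We can therefore fix the $E_i$ so that $h^{-1}(u^*)$ is finite. Whatever the value of $C$, every successful solution approaches the same finite set $h^{-1}(u^*)\times\{(V^*,I^*)\}$.

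Let $U\subset\mathcal D$ be a compact neighborhood of this set. The divergence of the closed-loop field equals, almost everywhere,

$$\frac{P_l}{CV^2}+\sum_i\frac1{L_i}\Big(E_i\frac{\partial H_i}{\partial I_i}-R_i\Big)+\sum_j\frac{\partial F_j}{\partial z_j}.$$

The two sums are bounded near $U$ and independent of $C$. Choose $C$ so small that the divergence is at least $1$ almost everywhere near $U$.

Let $\varphi_t$ be the flow, and let $\Omega$ be the compact set of points whose forward orbits stay in $U$. Then $\varphi_1(\Omega)\subset\Omega$. Mollifications of the field have divergence at least $1$ near $U$, and their flows converge uniformly on $[0,1]\times\Omega$. By Liouville's formula, every neighborhood of $\Omega$ thus contains a set of volume at least $\exp(1)\operatorname{vol}\Omega$. Hence $\operatorname{vol}\Omega=0$.

Every successful solution starts in $\bigcup_{j\in\mathbb N}\varphi_j^{-1}(\Omega)$. This set is null because the backward flow is locally Lipschitz, contrary to the hypothesis. ∎

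## IV. Control Design

All three controllers share one feedback law, which contains a gain $k\ge1$ and an offset $w\in\mathbb R^n$. They differ in how $k$ and $w$ are generated.

### A. Barrier-function-based transformation

Define

$$\beta(V)=\frac1{v_{max}-V}-\frac1{V-v_{min}},\qquad Z=\beta(V)-\beta(V^*),\qquad b(V)=\frac{d\beta}{dV}.$$

The map $V\mapsto Z$ is a diffeomorphism from $\mathcal B$ onto $\mathbb R$, and $|V-V^*|\le c|Z|$. The functions $1/b$ and $I_L$ are smooth on the closed band. The control law and the measured error are

$$u_i=b(V)\big[k^2(w_i-Z)-kI_i\big],\qquad e_i=Z+\frac{I_i-r_iI_t}{k}.\tag{4}$$

The mean of the $e_i$ is $Z$. Thus $e=0$ means that the voltage and the current proportions are both correct.

Introduce the time $\tau$ by $d\tau=b(V)\,dt$, and denote $d/d\tau$ by a prime. With $\mu_i=E_i/L_i$, (1) becomes

$$CZ'=I_t-I_L(V),\qquad I_i'=\mu_i\big[k^2(w_i-Z)-kI_i\big]-\frac{V+R_iI_i}{L_ib}.\tag{5}$$

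These equations have no singularity for $(Z,I)\in\mathbb R^{n+1}$.

### B. First step of the design: error dynamics

Let $y_i=(I_i-r_iI_L(V))/k$ and $x=(Z,y)$. Substitution in (5) gives $Z'=(k/C)\sum_jy_j$ and

$$y_i'=k\mu_i\big[w_i-Z-y_i-\phi_i(V,k)\big]-\frac{R_iy_i}{L_ib}-\frac{r_i}{Cb}\frac{dI_L}{dV}\sum_jy_j-\frac{k'}ky_i,$$

where

$$\phi_i(V,k)=\frac{r_iI_L(V)}k+\frac{V+R_ir_iI_L(V)}{E_i\,b(V)\,k^2}.$$

The ideal offset is $w^*(k)=\phi(V^*,k)$. It satisfies

$$w^*=O(k^{-1}),\qquad \frac{dw^*}{dk}=O(k^{-2}),\qquad k\,|\phi(V,k)-w^*(k)|\le c|Z|.\tag{6}$$

Define linear maps $A$, $N$ and $D$ by

$$Ax=\Big(\tfrac1C\textstyle\sum_jy_j,\ \big(-\mu_i(Z+y_i)\big)_i\Big),\quad Nw=\big(\bar w,\ (w_i-\bar w)_i\big),\quad (Dx)_i=Z+y_i-r_i\sum_jy_j,$$

where $\bar w$ is the mean of the $w_i$. Then $e=Dx$, $DNw=w$ and $ANw=(0,(-\mu_iw_i)_i)$.

Put $\tilde w=w-w^*(k)$ and $\xi=x-N\tilde w$. Every controller below has uniformly bounded $k'$, so

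$$x'=kA\xi+O(|x|),\qquad e=\tilde w+D\xi.\tag{7}$$

Along $x'=Ax$, the function $CZ^2+\sum_iy_i^2/\mu_i$ has derivative $-2\|y\|^2$, and $y\equiv0$ forces $Z\equiv0$. Hence $A$ is Hurwitz. Let $M>0$ solve $A^TM+MA=-\mathrm{Id}$, and write $|\xi|_M=(\xi^TM\xi)^{1/2}$.

### C. Second step of the design: adaptation laws

**Controller I** has the $n+1$ states $(s,w)$. It consists of (4) and

$$k=1+s^2,\qquad \dot s=\frac{b(V)}k\,\frac{\|e\|^2}{1+\|e\|^2},\qquad \dot w_i=-b(V)\,e_i.\tag{8}$$

**Controller II** has the $n$ states $(s,w_2,\dots,w_n)$. It is obtained by replacing the equation for $w_1$ in (8) with $w_1=\sin s$.

To use fewer than $n$ states, we encode the cube $Q=[-1,1]^n$ in $m$ numbers. These numbers will be searched for separately, so mixing the codes of nearby points must give a nearby point.

**Lemma 1.** Let $0<\alpha\le1$. Suppose that $m>\alpha n$, or that $m=\alpha n$ and $1/\alpha$ is an integer. Then there are a $\mathbb Z^m$-periodic $\alpha$-Hölder map $g:\mathbb R^m\to\mathbb R^n$ and functions $\chi_j:Q\to\mathbb R$, not necessarily continuous, such that

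$$\big|g\big(\chi_1(a^1),\dots,\chi_m(a^m)\big)-v\big|\le5\max_j|a^j-v|\tag{9}$$

for all $a^1,\dots,a^m\in Q$ and $v\in\mathbb R^n$.

***Proof:*** Suppose first that $\alpha=1/d$ and $n=md$. There is a $1/d$-Hölder curve from an interval onto $[-1,1]^d$ [20]. Traversing it back and forth gives a $1$-periodic curve $\gamma$. Set $g(z)=(\gamma(z_1),\dots,\gamma(z_m))$, and let $\chi_j(a)$ be a preimage of the $j$th block of $d$ coordinates of $a$. Then (9) holds with constant $1$.

Now let $m>\alpha n$. We use the reflected Gray code. For a sequence $\sigma$ of signs $\pm1$, put

$$\Gamma(\sigma)=\sum_{\ell\ge1}2^{-\ell}\sigma_1\cdots\sigma_\ell=\tfrac12\sigma_1\big(1+\Gamma(\sigma_2,\sigma_3,\dots)\big).$$

This map is onto $[-1,1]$. The prefixes of length $\ell$ correspond bijectively to the $2^\ell$ closed intervals of length $2^{1-\ell}$ that subdivide $[-1,1]$. Adjacent intervals have prefixes that differ in exactly one place. This follows by induction within each half, while the two intervals meeting at $0$ differ only in $\sigma_1$.

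Put $\theta=2^{-m/(\alpha n)}<1/2$. Associate with each sign sequence the points $a(\sigma)\in Q$ and $z(\sigma)\in[-1/4,1/4]^m$ given by

$$a_i(\sigma)=\Gamma(\sigma_i,\sigma_{n+i},\sigma_{2n+i},\dots),\qquad z_j(\sigma)=\tfrac18\sum_{p\ge0}\sigma_{mp+j}\,\theta^p.$$

If $\sigma$ and $\hat\sigma$ first differ in place $\nu+1$, then

$$|a(\sigma)-a(\hat\sigma)|\le4\cdot2^{-\nu/n},\qquad |z(\sigma)-z(\hat\sigma)|\ge\frac{1-2\theta}{4(1-\theta)}\,2^{-\nu/(\alpha n)}.$$

Thus $z(\sigma)\mapsto a(\sigma)$ is well defined and $\alpha$-Hölder on a subset of the torus $\mathbb R^m/\mathbb Z^m$. A real Hölder function on a subset of a metric space extends to the whole space with the same exponent and constant [21]. Extending each component gives $g$. For each $a\in Q$, choose $\sigma$ with $a(\sigma)=a$ and set $\chi_j(a)=z_j(\sigma)$.

To prove (9), take any $\rho>0$ with $|a^j-v|\le\rho$ for all $j$. The argument of $g$ in (9) equals $z(\sigma)$ for a sequence $\sigma$ that agrees, in each place, with the sequence chosen for some $a^j$. If $\rho\ge1$, then $|a(\sigma)-v|\le2+\rho\le3\rho$.

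If $\rho<1$, choose $\ell\ge0$ with $2^{-\ell}\le2\rho<2^{1-\ell}$ and fix $i$. The interval $[v_i-\rho,v_i+\rho]$ meets either one interval of level $\ell$ or two adjacent ones. Hence the chosen codes of $a_i^1,\dots,a_i^m$ have at most two prefixes of length $\ell$, and these differ in one place. Every mixture of the codes has one of these prefixes. Therefore $|a_i(\sigma)-v_i|\le\rho+2^{1-\ell}\le5\rho$. ∎

With $g$ and $\chi_j$ as in Lemma 1, define

$$\Phi_j(z,e)=\inf_{a\in Q}\Big\{\operatorname{dist}\big(z_j,\chi_j(a)+\mathbb Z\big)+\Big(|g(z)-e-a|-\frac{|e|}{10}\Big)_+\Big\}.$$

This function will stop $z_j$ whenever $z_j$ is correct for some target consistent with the measured error.

**Lemma 2.** Each $\Phi_j$ is $\alpha$-Hölder in $z$ and Lipschitz in $e$. Moreover:

(i) If $a\in Q$ and $|g(z)-a-e|\le|e|/10$, then $\Phi_j(z,e)\le\operatorname{dist}(z_j,\chi_j(a)+\mathbb Z)$ for every $j$.

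(ii) For each $\varepsilon>0$, $\max_j\Phi_j$ has a positive lower bound on $\{(z,e):|e|\ge\varepsilon\}$.

***Proof:*** The functions under the infimum have the stated regularity with uniform constants, so $\Phi_j$ has it too. Part (i) is immediate.

For (ii), suppose that all $\Phi_j(z,e)$ vanish. Take a minimizing sequence for each $j$ and apply (9) with $v=g(z)-e$. By continuity and periodicity of $g$, the limit gives $|e|\le5|e|/10$, so $e=0$. Also, $\Phi_j\ge0.9|e|-\sup|g|-1$. Periodicity in $z$ and compactness now give (ii). ∎

Fix a nondecreasing, unbounded, $1$-Lipschitz function $\kappa:\mathbb R\to[1,\infty)$ that is constant on intervals of length $m+1$ lying arbitrarily far to the right. We call these intervals *plateaus*.

**Controller III** has the state $z\in\mathbb R^m$. It consists of (4) and

$$s=\sum_jz_j,\quad k=\kappa(s),\quad w=g(z),\quad \dot z_j=\frac{b(V)}k\min\big\{1,\ |e|^{1/\alpha},\ \Phi_j(z,e)\big\}.\tag{10}$$

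The state of each controller ranges over a whole Euclidean space, so no particular initialization is required.

**Theorem 2.** Under Assumption 1, the following controllers are universal:

(i) Controller I, which is rational and has order $n+1$.

(ii) Controller II, which is real-analytic and has order $n$.

(iii) Controller III, which is $\alpha$-Hölder and has order $m$, for every $m$ and $\alpha$ allowed in Lemma 1.

***Proof:*** The regularity claims follow from the formulas and Lemma 2. We work in the time $\tau$ and do not use uniqueness of solutions.

In all cases, $s'$ is nonnegative and bounded, and $k'$ is bounded. In case (iii), each $z_j'$ is nonnegative and bounded as well. For bounded $k$, the remaining equations have linear growth. Thus every maximal solution exists for all $\tau\ge0$.

We first show that $s$ is bounded. Suppose instead that $s\to\infty$, so that $k\to\infty$.

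*Controllers I and II.* For Controller I, put $\omega=\tilde w$ and $\eta=0$. For Controller II, put $\omega=(\tilde w_2,\dots,\tilde w_n)$ and $\eta=\tilde w_1$. From (8), $|k'|\le\|e\|$ and $s'\le\|e\|/k$. Equations (6) and (7) then give

$$\omega'=-\omega+O(|\xi|)+O(k^{-2}|e|),\qquad \eta'=O(k^{-1}|e|),\qquad \xi'=kA\xi+O(|\xi|+|\omega|+|\eta|).$$

Hence $W=|\xi|_M^2+\|\omega\|^2$ satisfies

$$W'\le-k\|\xi\|^2-2\|\omega\|^2+c\big(\|\xi\|+k^{-2}\|\omega\|\big)\big(\|\xi\|+\|\omega\|+|\eta|\big).$$

By Young's inequality, for all large $\tau$,

$$W'\le-W+\tfrac12\eta^2.\tag{11}$$

(i) Here $W$ decays exponentially. Then $s'\le cW$ is integrable, a contradiction.

(ii) Here $\eta=\sin s+o(1)$, so (11) gives $\limsup W\le1/2$, while $\limsup\eta^2=1$. Thus $W<\eta^2$ at some time $\tau_0$, which may be taken as large as we wish.

While $W\le\eta^2$ after $\tau_0$, we have $|e|\le c|\eta|$, and so $|(\eta^2)'|\le c\eta^2/k\le\eta^2/4$. In particular, $\eta$ does not reach zero. At a first time with $W=\eta^2$, (11) would give $(W-\eta^2)'\le-\eta^2/4<0$, which is impossible. Hence $\eta$ never vanishes after $\tau_0$. This contradicts $\eta=\sin s+o(1)$ and $s\to\infty$.

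*Controller III.* (iii) The offset need not be differentiable, so we estimate it on the intervals $[\ell,\ell+1]$, $\ell\in\mathbb N$. Put

$$k_\ell=k(\ell),\qquad p_\ell=|\tilde w(\ell)|,\qquad q_\ell=|\xi(\ell)|_M,\qquad X_\ell=\max_{[\ell,\ell+1]}|x|.$$

On such an interval, (10) gives $|z(\tau)-z(\ell)|\le\min\{1,(cX_\ell)^{1/\alpha}\}/k_\ell$. Since $g$ is $\alpha$-Hölder and $w^*\circ\kappa$ is Lipschitz,

$$|\tilde w(\tau)-\tilde w(\ell)|\le ck_\ell^{-\alpha}X_\ell.$$

By (7), the function $\zeta=x-N\tilde w(\ell)$ satisfies $\zeta'=k[A\zeta+O(k_\ell^{-\alpha}X_\ell)]$. Variation of constants in the time $\int k\,d\tau$ yields, for a fixed $\lambda>0$,

$$|\zeta(\tau)|_M\le\exp\big(-\lambda k_\ell(\tau-\ell)\big)\,q_\ell+ck_\ell^{-\alpha}X_\ell.$$

For large $\ell$, this implies $X_\ell\le c(p_\ell+q_\ell)$. Consequently, there are $\varepsilon_\ell\to0$ such that, on $[\ell,\ell+1]$,

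$$\begin{aligned}|\tilde w(\tau)-\tilde w(\ell)|&\le\varepsilon_\ell(p_\ell+q_\ell),\\ |\xi(\tau)|_M&\le q_\ell+\varepsilon_\ell(p_\ell+q_\ell),\\ q_{\ell+1}&\le\varepsilon_\ell(p_\ell+q_\ell).\end{aligned}\tag{12}$$

Choose $\ell_0$ so that these estimates hold with $\varepsilon_\ell\le1/4$ for $\ell\ge\ell_0$. If $q_\ell>p_\ell$ for all $\ell\ge\ell_0$, then $q_{\ell+1}\le q_\ell/2$. In that case $x$ decays exponentially and $s'\le m|e|$ is integrable, a contradiction.

So $q_\ell\le p_\ell$ for some $\ell\ge\ell_0$. Then (12) gives $|\tilde w(\tau)|\ge p_\ell/2$ on $[\ell,\ell+1]$, and

$$q_{\ell+1}\le2\varepsilon_\ell p_\ell\le4\varepsilon_\ell p_{\ell+1}\le p_{\ell+1}.$$

By induction, these inequalities persist. On every later interval,

$$|\xi(\tau)|_M\le(8\varepsilon_{\ell-1}+4\varepsilon_\ell)\,|\tilde w(\tau)|.$$

Since $e-\tilde w=D\xi$, we obtain for all large $\tau$

$$|g(z)-w^*(k)-e|\le|e|/10,\qquad w^*(k)\in Q.\tag{13}$$

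After (13) has become valid, $s$ must cross an entire plateau. During the crossing, $w^*$ is constant, and Lemma 2(i) gives

$$0\le z_j'\le\operatorname{dist}\big(z_j,\chi_j(w^*)+\mathbb Z\big).$$

By Gronwall's inequality, $z_j$ cannot move past a point of $\chi_j(w^*)+\mathbb Z$. Each $z_j$ therefore increases by at most $1$, and $s$ by at most $m$. The plateau has length $m+1$, a contradiction.

*Boundedness and convergence.* In all three cases, $s$ is now bounded, so $k$ has a finite limit $k_\infty$. In case (iii), $z$ is bounded because its components are nondecreasing. By (8) or Lemma 2(ii), $ks'$ has a positive lower bound wherever $|e|\ge\varepsilon$. Thus

$$\{\tau:|e(\tau)|\ge\varepsilon\}\ \text{ has finite measure for every }\varepsilon>0.\tag{14}$$

Let $Y$ collect $Z$, $I$ and those $w_i$ that are integrator states. The other $w_i$ are bounded, and $|Y'|\le c(1+|Y|)$, where $c$ may now depend on the solution. Suppose $|Y(\tau_\nu)|\to\infty$, so that $\tau_\nu\to\infty$. By Gronwall's inequality and the Arzelà–Ascoli theorem, a subsequence of $Y(\tau_\nu+\cdot)/|Y(\tau_\nu)|$ converges uniformly on $[0,1]$ to a nonzero limit $(\hat Z,\hat I,\hat w)$.

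The correspondingly normalized errors converge to $\hat Z+(\hat I_i-r_i\hat I_t)/k_\infty$. This limit vanishes, since otherwise $|e|\ge1$ on infinitely many disjoint intervals of a fixed length, contrary to (14). Hence $\hat Z\equiv0$ and $\hat I_i=r_i\hat I_t$.

Now pass to the limit in the integral form of (5). The first equation gives $\hat I_t\equiv0$, so $\hat I\equiv0$. The second then gives $\hat w\equiv0$. This contradiction shows that $Y$ is bounded.

It follows that $e$ is uniformly continuous, and (14) gives $e\to0$. Thus $Z\to0$ and $I_i-r_iI_t\to0$. Barbalat's lemma gives $Z'\to0$, so $I_t\to I_L(V^*)$ by (5).

Finally, boundedness of $Z$ keeps $V$ in a compact subset of $\mathcal B$, on which $b$ lies between two positive constants. Hence $\tau\in[0,\infty)$ corresponds to $t\in[0,\infty)$, and the solution is successful. ∎

Theorems 1 and 2 together give the following result.

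**Corollary 1.** The minimal order of a universal controller is:

- $n+1$ among rational controllers and among tame controllers;
- $n$ among real-analytic controllers and among locally Lipschitz controllers;
- $\lceil\alpha n\rceil$ among $\alpha$-Hölder controllers, provided that $\alpha n$ is not an integer or $1/\alpha$ is an integer;
- $1$ among continuous controllers.

For every $1\le m\le n$, the supremum of the exponents $\alpha\le1$ admitting a universal $\alpha$-Hölder controller of order $m$ is $m/n$.

**Remark 2.** For each $n$, finitely many exponents are not covered by the third item. For these, the minimal order is $\alpha n$ or $\alpha n+1$, and we do not decide which.

**Remark 3.** Theorem 2 holds from every initial state in $\mathcal D$. Its conclusions therefore persist under finitely many load or input-voltage steps of arbitrary size at unknown times.

## V. Application to the Test System

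The test system of [1] has $n=4$, $V^*=12$ V, $R_i=0.1\ \Omega$ and $r=(0.4,0.3,0.2,0.1)$. With its pure P-load of $120$ W, (3) gives

$$u^*=(12.4/E_1,\ 12.3/E_2,\ 12.2/E_3,\ 12.1/E_4).$$

Arbitrarily small independent tolerances on the four $24$ V inputs make $u^*$ range over an open subset of $(0,1)^4$. The proof of Theorem 1(i) therefore applies even if all other parameters are known and the duty ratios are confined to $[0,1]$. The proof of Theorem 1(ii) also uses the absence of a known lower bound on $C$.

For universal control of four converters, the $19$ states used in [1] compare with the following minimal orders.

| Controller class | Minimal order |
|---|---|
| Tame (the class of [1]) or rational | 5 |
| Real-analytic, or Hölder with $3/4<\alpha\le1$ | 4 |
| Hölder with $1/2<\alpha<3/4$ | 3 |
| Hölder with $1/4<\alpha\le1/2$ | 2 |
| Hölder with $0<\alpha\le1/4$ | 1 |

## VI. Conclusion

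In this paper, we showed that the objectives of [1] can be met globally by a rational controller with $n+1$ states, and that no tame controller has lower order. An analytic controller saves exactly one further state. Below $n$ states, the attainable Hölder exponents have supremum $m/n$.

The constructions assume unconstrained inputs and exact measurements. Their monotone states can drift under persistent noise, and we do not claim Lyapunov stability. Controllers II and III are intended to show that the lower bounds are sharp, rather than for implementation.
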